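# Gliding Ball - Minimal Enclosing Ball of sparse points in randomized time Õ(N/ε^{2/11} + n/ε^{4/11} + d·poly(1/ε))

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized $1+\epsilon$ approximation algorithm for the minimal enclosing ball of $n$ points in $\mathbb R^d$ whose sparse representation has size $N$. It uses

$$\tilde O\left(\frac{N}{\epsilon^{2/11}}+\frac{n^{1/10}N^{9/10}}{\epsilon^{1/5}}+d\cdot\mathrm{poly}(1/\epsilon)\right)$$

arithmetic operations. The first two terms are $O(N/\epsilon^{2/11}+n/\epsilon^{4/11})$, whereas ball acceleration gives the leading term $N/\epsilon^{1/3}$. The last term has a large degree, so the gain is for large sets of sparse points.

## 1. Introduction

The Minimal Enclosing Ball (MEB) of $\boldsymbol P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ is the smallest Euclidean ball containing $\boldsymbol P$. Its radius is denoted $r_*$. In high dimensions the points are often stored as lists of nonzero coordinates. Let $N$ be $n$ plus the total length of these lists.

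Tian [1] states the time $O(nd)+O(d/\epsilon^2)$ for his Bouncing Bubble algorithm. For dense points the first term is the input size. For sparse points it can be far larger, and we replace it by a term that does not involve $d$.

**Theorem 1.** Let $0<\epsilon\le1/2$ and $\epsilon^{-2/11}\le T\le\epsilon^{-1/5}$. A randomized algorithm finds, with probability at least $2/3$, a ball of radius at most $(1+\epsilon)r_*$ containing $\boldsymbol P$, in

$$\tilde O\left(NT+\frac{n}{\epsilon^2T^9}+\frac d{\epsilon^{c_0}}\right)$$

operations, where $c_0$ is an absolute constant.

Here $\tilde O$ hides powers of $\log(nd/\epsilon)$. Operations are on real numbers and include square roots, $\exp$, $\ln$ and random draws. Taking $T=\max\{\epsilon^{-2/11},(n/N)^{1/10}\epsilon^{-1/5}\}$ gives the bound in the abstract. The leading term is $N/\epsilon^{2/11}$ once $N/n\ge\epsilon^{-2/11}$, and it weakens to $N/\epsilon^{1/5}$ as $N/n$ falls to a constant.

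The algorithm moves the centre against a friction, so that each step nearly repeats the previous one. One pass over the data evaluates the repeated step. The remaining correction has three parts, and each can be followed cheaply:

- a short move in rarely used coordinates;
- a move that affects most points very little;
- a small combination of precomputed directions.

Section 2 reviews earlier work. Section 3 constructs the coordinates in which the centre moves. Section 4 gives the algorithm, and Section 5 its fast implementation. Section 6 concludes.

## 2. Related Works

**Tian's Bouncing Bubble**

Lemma 6 of [1] bounds the number of inflations by $O(1/\epsilon^2)$, which gives time $O(nd/\epsilon^2)$. The stronger bound rests on an informal estimate for pruning, and the pruning rule (Lemma 7 there) is unsafe.

To see this, take the points $(0,1)$ and $(\pm\sqrt{1-\delta^2},-\delta)$ for small $\delta>0$. Their MEB is the unit disc. The unit disc centred at $(0,\delta)$ is a $1+3\delta^2/2$ approximation in the sense of [1], and the rule discards the support point $(0,1)$. We use no result of [1].

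**Methods for dense data**

Core-set methods take time $O(nd/\epsilon)$ [2]. Later bounds are $\tilde O(n/\epsilon^2+d/\epsilon)$ [3], $\tilde O(nd+n\sqrt{d/\epsilon})$ [4] and $\tilde O(nd+nd^{2/3}/\epsilon^{1/3}+d/\epsilon)$ [5].

**Methods for sparse data**

Carmon, Jin, Sidford and Tian [6] obtain $\tilde O(N+\sqrt{N\cdot\mathrm{rcs}/\epsilon})$, where rcs is the largest number of nonzeros in a row or column of the data matrix.

The closest work is ball acceleration [5, 7, 8]. Karmarkar, O'Carroll and Sidford [8] approximate the maximum margin within $\rho$ in time $\tilde O((N+d)\rho^{-2/3}+\rho^{-2})$. For MEB, $\rho$ corresponds to $\sqrt\epsilon$, and the leading term is $N/\epsilon^{1/3}$. The factor $\rho^{-2/3}$ is optimal, up to logarithms, for deterministic methods that use only matrix-vector products (see [8]). Our algorithm also reads single rows and columns.

As an example, let $N/n=\epsilon^{-2/11}$ and $d\ge1/\epsilon$, let $n$ be large, and let some coordinate be used by most points. The leading terms are:

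| Method | Leading term |
|---|---|
| Any bound containing $nd$ | at least $N/\epsilon^{9/11}$ |
| Coordinate method [6] | $N/\epsilon^{9/22}$ |
| Ball acceleration [7, 8] | $N/\epsilon^{1/3}$ |
| Bound of [5], even with $d$ replaced by $N/n$ | $N/\epsilon^{3/11}$ |
| Theorem 1 | $N/\epsilon^{2/11}$ |

**Borrowed tools**

Rejection sampling from a softmax comes from [7]. Carmon et al. [5] use it to keep sketches independent of the iterates, and combine it with Cutkosky's averaging [9] to obtain short paths. We follow them in both respects. Lazy maintenance of slacks is familiar from interior point methods [10], and separating frequent from rare coordinates from sparse matrix multiplication [11]. Our friction contains the hyperbolic entropy of [12]. The weights in Lemma 2 are modelled on Lewis weights [13] and AdaGrad [14]. Predicting a proximal step from the previous one appears, for example, in [15].

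## 3. Preliminary

Put $\Lambda=C\ln(2nd/\epsilon)$ for a large constant $C$. From now on $\tilde O(1)$ means $\Lambda^{O(1)}$, and *poly* means $(\Lambda/\epsilon)^{O(1)}$. All implied constants are independent of $C$. An event holds *with high probability* if it fails with probability at most $n\cdot\mathrm{poly}\cdot2^{-\Lambda}$.

Translate the sparsest point to the origin, which at most doubles $N$. Unless all points coincide, scale so that $\max\|p_i\|=1$. Then $r_*\ge1/2$. It suffices to minimize

$$F(x)=\|x\|^2+\max_i\,(b_i-2\langle p_i,x\rangle),\qquad b_i=\|p_i\|^2,$$

within additive error $\epsilon/2$. We use only $\|p_i\|\le1$ and $0\le b_i\le1$. The minimizer $x_*$ lies in the convex hull of $\boldsymbol P$, the minimum satisfies $|F_*|\le1$, and $F(x)-F_*\ge\|x-x_*\|^2$.

Set $k=\lceil1/(\epsilon T^3)\rceil$ and $B=\lceil k^2/T^4\rceil$. The range of $T$ gives

$$k\le2T^{5/2},\qquad B\le\frac8{\epsilon^2T^{10}}\le8T.\tag{1}$$

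Let $\nu_i$ be one plus the number of nonzeros of $p_i$. We write $\mathsf E_i$ for the average over $i$ with weights $(\nu_i+B)/(N+nB)$.

For $z=(x,t)\in\mathbb R^{d+1}$ put

$$q(z)=\|x\|^2+t,\qquad s_i(z)=t-b_i+2\langle p_i,x\rangle.$$

If all slacks $s_i(z)$ are nonnegative, then $q(z)\ge F(x)$. The point $z_*=(x_*,F_*-\|x_*\|^2)$ has nonnegative slacks, and $q(z_*)=F_*$.

**Definition: centred point.** A point $z_0=(x_0,t_0)$ is *$\eta$-centred* if

$$\min_is_i(z_0)\ge\eta,\qquad q(z_0)-F_*\le\Lambda\eta,\qquad\mathsf E_i\frac{s_i(z_*)}{s_i(z_0)}\le\Lambda.$$

The point $(0,2)$ is 1-centred, since $s_i(z_*)\le5$. A *stage* turns an $\eta$-centred point into a $2\eta/3$-centred point. We stop when $\Lambda\eta\le\epsilon/2$.

Fix a stage and put

$$a_i=\frac{\sqrt\eta\,(2p_i,1)}{s_i(z_0)},\qquad h_*=\frac{z_*-z_0}{\sqrt\eta},\qquad G=\frac3{\sqrt\eta}=\tilde O(\epsilon^{-1/2}).$$

We have $\|x_0-x_*\|\le\sqrt{\Lambda\eta}$. Hence the last coordinates of $z_0$ and $z_*$ differ by at most $2\Lambda\eta+2\sqrt{\Lambda\eta}$. Therefore

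$$\|a_i\|\le G,\qquad\|h_*\|\le5\Lambda,\qquad\mathsf E_i|\langle a_i,h_*\rangle|\le\Lambda+1.\tag{2}$$

The *degree* of a coordinate is the number of $a_i$ that use it. The $k$ coordinates of largest degree are *heavy* (all coordinates, if there are fewer), and the others are *light*. A vector is light if its heavy coordinates vanish. Light degrees are at most $N/k$ and sum to at most $N$, so

$$\sum_{j\text{ light}}\deg_j^2\le N^2/k.\tag{3}$$

The first lemma removes the heavy coordinates of a vector by a low-rank map that is controlled in two norms at once.

**Lemma 1.** Let $I\preceq M\preceq(G^2+1)I$, and let $L$ be the number of powers of two in $[1,G^2+1]$. There are matrices $V,U$ with at most $Lk$ columns such that

- $V^\top MV\preceq LI$ and $U^\top MU\preceq25LI$;
- for every $h$, the vector $h-VU^\top Mh$ is light and has norm at most $(1+5L)\|h\|$.

Proof:

Let $\lambda$ range over those powers of two, and put $M_\lambda=M+\lambda I$. Let the columns of $V_\lambda$ be an $M_\lambda$-orthonormal basis of the image of the heavy coordinate subspace under $M_\lambda^{-1}$. Then $P_\lambda=V_\lambda V_\lambda^\top M_\lambda$ is the $M_\lambda$-orthogonal projection whose kernel consists of the light vectors.

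Put $g_\lambda(\mu)=\lambda\mu/(\lambda+\mu)^2$ and $f_\lambda=g_\lambda/\sum_{\lambda'}g_{\lambda'}$. On $[1,G^2+1]$ the denominator is at least $2/9$, so $f_\lambda\le5g_\lambda$. Consequently

$$(\lambda+\mu)f_\lambda(\mu)/\mu\le5,\qquad(\lambda+\mu)f_\lambda(\mu)^2\le25\lambda.\tag{4}$$

Let $U_\lambda=M_\lambda f_\lambda(M)M^{-1}V_\lambda$. Form $V$ and $U$ by placing the blocks $V_\lambda$ and $U_\lambda$ side by side. We have $\|M^{1/2}V_\lambda\|\le1$, and (4) gives $\|M^{1/2}U_\lambda\|\le5$. This proves the first claim.

Next, $VU^\top M=\sum_\lambda P_\lambda f_\lambda(M)$ and $\sum_\lambda f_\lambda(M)=I$. So $h-VU^\top Mh$ is light. Finally, by (4),

$$\lambda\|P_\lambda f_\lambda(M)h\|^2\le\|M_\lambda^{1/2}P_\lambda f_\lambda(M)h\|^2\le\|M_\lambda^{1/2}f_\lambda(M)h\|^2\le25\lambda\|h\|^2.$$

The triangle inequality finishes the proof. ∎

**Lemma 2.** In time $\tilde O(N)+d\cdot\mathrm{poly}$ one can compute matrices $X,Y$, each with poly columns, such that with high probability:

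(a) There are weights $W_i\ge1$ with
$$\mathsf E_iW_i=\tilde O(1),\qquad\mathsf E_i\frac{\|X^\top a_i\|^2}{W_i}=\tilde O(k),\qquad\mathsf E_i\frac{\langle a_i,Xc\rangle^2}{W_i}=\tilde O(\|c\|^2)\ \text{ for all }c.$$

(b) $\|X\|=\tilde O(1)$, and every column of $Y$ has norm $\tilde O(\sqrt k)$.

(c) $h_*=r+X(c+Y\alpha)$ for some $r,c,\alpha$ with $r$ light and $\|r\|+\|c\|+\|\alpha\|_1=\tilde O(1)$.

Proof:

Let $R=\lceil25LG^2\rceil$ and $w_1(a)\equiv1$. For $\tau=1,\dots,R$ do the following.

1. Estimate $C_\tau=\mathsf E_i[a_ia_i^\top/w_\tau(a_i)]$ by an average $\hat C_\tau$ of poly fresh samples. The summands have Frobenius norm at most $G^2$. By the Hoeffding inequality in Hilbert space, $\|\hat C_\tau-C_\tau\|\le1$ with high probability.
2. Apply Lemma 1 to $M_\tau=I+\hat C_\tau\succeq C_\tau$, obtaining $V_\tau,U_\tau$.
3. Put $\iota_\tau(a)=\|U_\tau^\top a\|^2/(kR)$ and $w_{\tau+1}^2=w_\tau^2+\iota_\tau$. Note that $\iota_\tau(a_i)\le1$.

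Define

$$X=\frac{[V_1\ \cdots\ V_R]}{\sqrt R},\qquad y(a)=\frac1{\sqrt R}\left(\frac{U_\tau^\top a}{w_\tau(a)}\right)_{\tau\le R},\qquad W_i=w_{R+1}(a_i).$$

Draw $m=\mathrm{poly}$ fresh indices $i_1,\dots,i_m$ with the weights of $\mathsf E_i$. The columns of $Y$ are the vectors $y(a_{i_l})$.

Each $M_\tau$ equals the identity on the orthogonal complement of its samples, and Lemma 1 uses only rational functions of $M_\tau$ and Gram–Schmidt. This gives the running time.

For (a), monotonicity of $w_\tau$ gives

$$W_i\le1+\frac{W_i^2-1}{W_i}\le1+\sum_\tau\frac{\iota_\tau(a_i)}{w_\tau(a_i)}.$$

The $\tau$-th term has average $\operatorname{tr}(U_\tau^\top C_\tau U_\tau)/(kR)\le25L^2/R$. So $\mathsf E_iW_i\le1+25L^2$. Also $\mathsf E_i[a_ia_i^\top/W_i]\preceq M_\tau$ for every $\tau$. This bounds the second average in (a) by $L^2k$. It bounds the third by $L\|c\|^2$, because $\langle a,Xc\rangle^2\le\sum_\tau\langle a,V_\tau c_\tau\rangle^2$.

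For (b), we have $\|X\|^2\le L$. Since $x\le2\ln(1+x)$ on $[0,1]$,

$$\|y(a_i)\|^2=k\sum_\tau\frac{\iota_\tau(a_i)}{w_\tau(a_i)^2}\le2k\ln W_i^2\le2k\ln(1+R).$$

For (c), Lemma 1 shows that $r=h_*-R^{-1}\sum_\tau V_\tau U_\tau^\top M_\tau h_*$ is light and has norm $\tilde O(1)$. Splitting $M_\tau$ as $(M_\tau-C_\tau)+C_\tau$ gives

$$h_*-r=X\big(c'+\mathsf E_i[\langle a_i,h_*\rangle y(a_i)]\big),\qquad c'=R^{-1/2}\big(U_\tau^\top(M_\tau-C_\tau)h_*\big)_\tau.$$

Here $\|c'\|\le10\sqrt L\|h_*\|$. Put $\alpha_l=\langle a_{i_l},h_*\rangle/m$. By Hoeffding's inequality and (2), with high probability $Y\alpha$ is within distance 1 of the average above, and $\|\alpha\|_1\le\Lambda+2$. Absorb the sampling error into $c'$ to obtain $c$. ∎

## 4. Basic Gliding Ball algorithm

The variable of a stage is $\xi=(r,c,\alpha)$ with $r$ light. Besides its Euclidean norm $\|\xi\|$, we use the norm $|\xi|=\|(r,c)\|+\|\alpha\|_1$. Put $\Gamma=\Lambda^2$ and

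$$z(\xi)=z_0+K\sqrt\eta\,\big(r+X(c+Y\alpha)\big),\qquad v_i(\xi)=\frac{s_i(z(\xi))}{s_i(z_0)}=1+K\langle a_i,r+X(c+Y\alpha)\rangle.$$

By Lemma 2 we can fix $K=\tilde O(1)$ so that $z(\xi_*)=z_*$ for some $\xi_*$ with $|\xi_*|\le1/\Gamma$.

Let $\ell(v)=-\ln(1+v)$ for $v\ge0$, and $\ell(v)=-v$ for $v<0$. Thus $\ell'(v)=-1/(1+v^+)$, where $v^+=\max(v,0)$. With $\sigma=1/(\Gamma(m+1))$, define

$$\Phi_0(\xi)=\frac{q(z(\xi))-F_*}\eta+\ln\Big(1+\sum_ie^{-2\Lambda v_i(\xi)}\Big),$$

$$S(\xi)=\Gamma\Big(\sqrt{\sigma^2+\|(r,c)\|^2}+\sum_l\sqrt{\sigma^2+\alpha_l^2}\Big),\qquad\Phi=\Phi_0+\mathsf E_i\ell(v_i)+S.$$

Then $\Gamma|\xi|\le S(\xi)\le\Gamma|\xi|+1$. The function $\Phi$ is convex and its gradient is poly-Lipschitz. The algorithm uses only gradients, so it does not need the constant $F_*$.

**Lemma 3.** We have $\Phi(0)=O(\Lambda)$ and $\Phi(\xi)\ge|\xi|-O(\Lambda)$ for all $\xi$. If

$$\langle\nabla\Phi(\xi),e\rangle\le\Gamma|e|\quad\text{for all }e,\tag{5}$$

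then $z_1=\frac12(z_0+z(\xi))+(0,\eta/4)$ is $2\eta/3$-centred.

Proof:

Let $\chi=\max(0,-\min_iv_i(\xi))$. The point $(z(\xi)+\chi z_0)/(1+\chi)$ has nonnegative slacks. Convexity of $q$ therefore gives $q(z(\xi))-F_*\ge-\chi\Lambda\eta$. The logarithm in $\Phi_0$ is at least $2\Lambda\chi$, so

$$\Phi_0(\xi)\ge\Lambda\chi\ge0.\tag{6}$$

Also $\ell(v_i)\ge-\ln(2+\mathrm{poly}\cdot|\xi|)\ge-O(\Lambda)-|\xi|$. This proves the lower bound on $\Phi$. The bound on $\Phi(0)$ follows from $v_i(0)=1$.

Now assume (5), and write $v_i=v_i(\xi)$ and $v_i^*=v_i(\xi_*)\ge0$. Take $e=\xi-\xi_*$ and use convexity of $\Phi_0$ and $S$:

$$\Gamma|\xi|+1\ge\Phi_0(\xi)-\ln(1+n)+\mathsf E_i\frac{v_i^*-v_i}{1+v_i^+}+\Gamma|\xi|-2.$$

Hence

$$\Phi_0(\xi)+\mathsf E_i\frac{v_i^*}{1+v_i^+}\le\ln(1+n)+4\le\frac\Lambda8.$$

Both terms on the left are nonnegative. It follows that $q(z(\xi))-F_*\le\Lambda\eta/8$ and, by (6), that $\chi\le1/8$. Thus

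$$s_i(z_1)\ge\tfrac7{16}(1+v_i^+)s_i(z_0)+\tfrac\eta4\ge\tfrac23\eta,\qquad q(z_1)-F_*\le\tfrac9{16}\Lambda\eta+\tfrac\eta4\le\tfrac23\Lambda\eta.$$

The first of these inequalities also gives $\mathsf E_i[s_i(z_*)/s_i(z_1)]\le\frac{16}7\cdot\frac\Lambda8\le\Lambda$. ∎

We reach (5) by proximal steps. A velocity $u$ has the same three blocks as $\xi$, the last being $u^\alpha$. Its *friction* is

$$\psi(u)=\tfrac12\|u\|^2+\sum_{l\le m}\varphi(u_l^\alpha),\qquad\varphi(x)=\int_0^{|x|}\ln(1+mt)\,dt.$$

We have $\varphi''(x)=1/(1/m+|x|)$ and $\varphi(x)\ge|x|-2/m$.

The step sizes are $\theta_j=T^{-1}(1+1/T)^{j-J}$ for $0\le j\le J$. Here $J\ge T$ is the least integer for which

$$\theta_0(1+m)\|\nabla\Phi(0)\|^2\le T^{-2}.\tag{7}$$

Then $J=\tilde O(T)$, $\theta_0\ge1/\mathrm{poly}$ and $\frac12\le\sum\theta_j\le2$. Step $j$ starts at $\xi_j$ and approximately minimizes the 1-strongly convex function

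$$\Psi_j(u)=\frac{\Phi(\xi_j+\theta_ju)-\Phi(\xi_j)}{\theta_j}+\psi(u).$$

It does so with the procedure Correct, described after Lemma 4.

**Algorithm 1. Basic Gliding Ball**

```
Procedure GlidingBall(P, ε, T)
begin
  z_0 := (0,2);  η := 1;
  while Λη > ε/2
    compute X, Y by Lemma 2;  ξ_0 := 0;  u_{-1} := 0;
    for j := 0 to J
      for Δ := 1, 2, 4, ...
        call Correct(j, Δ) up to ⌈Λ⌉ times;
        if some result u has ‖∇Ψ_j(u)‖ ≤ 1/T
          u_j := u;  leave the loop over Δ;
      ξ_{j+1} := ξ_j + θ_j u_j;
    choose j in 0..J with the least ψ(u_j);
    z_0 := (z_0 + z(ξ_{j+1}))/2 + (0, η/4);  η := 2η/3;
  return the x-part of z_0;
end;
```

Let $u_j^*$ be the exact minimizer of $\Psi_j$. With $f=u_j^*-u_{j-1}$, we measure the error of predicting $u_j^*$ by $u_{j-1}$ through

$$D_j=\|f\|^2+\sum_l\frac{(f_l^\alpha)^2}{1/m+|u_{j-1,l}^\alpha|+|f_l^\alpha|},\qquad\Delta_j=1+T^2\theta_jD_j+T\theta_j\big(1+\|u_{j-1}^\alpha\|_1\big).$$

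**Lemma 4.** Whichever velocities Algorithm 1 accepts, the chosen point $\xi_{j+1}$ satisfies (5), and $\sum_j\Delta_j=\tilde O(T)$.

Proof:

Put $\mu_j=\Psi_j(u_j)$. The acceptance test and strong convexity give $\mu_j\le\min\Psi_j+T^{-2}\le T^{-2}$. Sum the identity

$$\theta_j\psi(u_j)-\theta_j\mu_j=\Phi(\xi_j)-\Phi(\xi_{j+1})$$

and use Lemma 3. For every $j'\le J$ we get

$$\sum_{j\le j'}\theta_j\psi(u_j)=O(\Lambda),\qquad-\sum_{j\le j'}\theta_j\mu_j\le O(\Lambda),\qquad|\xi_{j'+1}|=O(\Lambda).\tag{8}$$

In particular, all $\xi_j$ and $u_j$ have poly norm, and the chosen $j$ has $\psi(u_j)=O(\Lambda)$. For this $j$, write $\nabla\Phi(\xi_{j+1})=\nabla\Psi_j(u_j)-\nabla\psi(u_j)$. In the norm dual to $|\cdot|$, this vector has length at most

$$1+\|u_j\|+\ln(1+m\|u_j\|)=O(\Lambda)\le\Gamma.$$

This proves (5).

Now let $j\ge1$ and $\lambda=\theta_{j-1}/(\theta_{j-1}+\theta_j)$. This number lies in $[1/3,1/2]$ and does not depend on $j$. Put $\bar u=\lambda u_{j-1}+(1-\lambda)u_j^*$. Then

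$$\xi_{j-1}+\theta_{j-1}\bar u=(1-\lambda)\xi_{j-1}+\lambda(\xi_j+\theta_ju_j^*).$$

Apply convexity of $\Phi$ to this identity. Also, the second derivative of $t\mapsto\psi(u_{j-1}+tf)$ is at least $D_j$ on $[0,1]$. Together these facts give

$$\mu_{j-1}-T^{-2}\le\Psi_{j-1}(\bar u)\le\lambda\mu_{j-1}+(1-\lambda)\Psi_j(u_j^*)-\tfrac12\lambda(1-\lambda)D_j.$$

Since $\Psi_j(u_j^*)\le\mu_j$, we obtain $D_j\le\frac2\lambda(\mu_j-\mu_{j-1})+9T^{-2}$. Summation by parts gives

$$\sum_{j=1}^J\theta_j(\mu_j-\mu_{j-1})=\theta_J\mu_J-\theta_0\mu_0-\frac1T\sum_{j<J}\theta_j\mu_j\le O(\Lambda/T).$$

Here we used (7), (8) and $\mu_0\ge-\frac12\|\nabla\Phi(0)\|^2$.

For $j=0$, strong convexity gives $\|u_0^*\|\le\|\nabla\Phi(0)\|$, so $\theta_0D_0\le T^{-2}$ by (7). Thus $T^2\sum\theta_jD_j=O(\Lambda T)$. Finally, $\|u^\alpha\|_1\le2+\psi(u)$ and $\theta_j\le2\theta_{j-1}$. By (8), the last terms of the $\Delta_j$ also sum to $O(\Lambda T)$. ∎

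**The procedure Correct(j, Δ)**

Let $\rho$ be the probability vector proportional to $(1/m+|u_{j-1,l}^\alpha|)_l$. We search over pairs $\zeta=(g,\gamma)$, where $g=(r,c,\beta)$, $r$ is light and $\beta,\gamma\in\mathbb R^m$. The search region is

$$\mathcal D:\qquad\|g\|\le2\Delta T^{-3/2},\qquad\|\gamma\|_1\le2\Delta T^{-2}.$$

A pair stands for the correction $e(\zeta)=\big(r,c,(\sqrt{\rho_l}\beta_l+\gamma_l)_l\big)$ and the velocity $u(\zeta)=u_{j-1}+e(\zeta)/\theta_j$. Put $H(\zeta)=\Psi_j(u(\zeta))-\min\Psi_j$.

An unbiased estimate of $\nabla H(\zeta)$ needs two random indices. The first is drawn with the weights of $\mathsf E_i$. The second, the *softmax draw*, is $i\in\{0,\dots,n\}$ with probability proportional to $e^{-2\Lambda v_i}$. Here $v_0\equiv0$, and $v_i$ is evaluated at $\xi_j+\theta_ju(\zeta)$. For $\Delta\le\mathrm{poly}$ the estimate has poly norm on $\mathcal D$. Given the two indices, it costs $d\cdot\mathrm{poly}$.

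Take a sufficiently small $\delta=1/\mathrm{poly}$ and $t_1=\lceil\delta^{-1}\ln(1/\delta)\rceil$. Start from $\zeta_0=\omega_1=0$. For $t=1,\dots,t_1$:

1. Set $\zeta_t=(1-\delta)\zeta_{t-1}+\delta\omega_t$, and estimate $\nabla H(\zeta_t)$ by $\hat g_t$.
2. Obtain $\omega_{t+1}$ from $\omega_t$ by a projected online gradient step on $\mathcal D$, with loss vector $(1-\delta)^{t_1-t}\hat g_t$.

Return $u(\zeta_{t_1})$. We use the standard regret bound [16]: on a convex set of diameter $D$, with loss vectors of norm at most $Z$ and step size $D/(Z\sqrt{t_1})$, the regret is at most $DZ\sqrt{t_1}$.

**Lemma 5.** Every call satisfies

$$\|g_t-g_{t-1}\|\le4\delta\Delta T^{-3/2},\qquad\|\gamma_t-\gamma_{t-1}\|_1\le4\delta\Delta T^{-2},\qquad\delta t_1=\tilde O(1).\tag{9}$$

If $\Delta_j\le\Delta\le\mathrm{poly}$, the result is accepted with probability at least $1/2$.

Proof:

The bounds (9) hold because all $\zeta_t$ and $\omega_t$ lie in $\mathcal D$.

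Suppose $\Delta\ge\Delta_j$. Put $e=\theta_j(u_j^*-u_{j-1})$ and $o_l=\theta_j(1/m+|u_{j-1,l}^\alpha|)$. The definition of $\Delta_j$ and $\theta_j\le1/T$ give

$$\|e\|^2\le\frac\Delta{T^3},\qquad\sum_l\frac{(e_l^\alpha)^2}{o_l+|e_l^\alpha|}\le\frac\Delta{T^2},\qquad\sum_lo_l\le\frac\Delta T.$$

Where $|e_l^\alpha|\le o_l$, set $\beta_l=e_l^\alpha/\sqrt{\rho_l}$ and $\gamma_l=0$. Elsewhere set $\beta_l=0$ and $\gamma_l=e_l^\alpha$. Then $\|\beta\|^2\le2\Delta^2/T^3$ and $\|\gamma\|_1\le2\Delta/T^2$. Hence $H(\zeta_*)=0$ for some $\zeta_*\in\mathcal D$.

Convexity gives

$$H(\zeta_t)\le(1-\delta)H(\zeta_{t-1})+\delta\langle\nabla H(\zeta_t),\omega_t-\zeta_*\rangle.$$

Unroll this inequality, take expectations and apply the regret bound:

$$\mathbb E\,H(\zeta_{t_1})\le\mathrm{poly}\cdot\big(\delta+\delta\sqrt{t_1}\big).$$

The factor poly does not depend on $\delta$. By smoothness, $\|\nabla\Psi_j(u(\zeta))\|^2\le\mathrm{poly}\cdot H(\zeta)$. For small enough $\delta=1/\mathrm{poly}$, Markov's inequality proves the claim. ∎

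## 5. Lazy Gliding Ball algorithm

It remains to make the softmax draws without a pass over the data for each one.

Suppose we have estimates with $|\hat v_i-v_i|\le1/(2\Lambda)$ and $\hat v_0=0$. Store the weights $e^{-2\Lambda\hat v_i}$ in a binary tree. Draw $i$ from the tree, compute $v_i$, and accept with probability $e^{2\Lambda(\hat v_i-v_i)-1}\in[e^{-2},1]$. Repeat until acceptance. The accepted index has exactly the softmax distribution.

Within one call of Correct, put $Q=[\,I\ \ Y\operatorname{diag}(\sqrt\rho)\,]$. Then

$$v_i=\text{const}_i+K\Big(\langle a_i,r\rangle+\langle Q^\top X^\top a_i,(c,\beta)\rangle+\langle X^\top a_i,Y\gamma\rangle\Big).\tag{10}$$

We follow the first term by rounding, the second by occasional exact evaluation, and the third by a sketch. Let $\kappa_i=\|Q^\top X^\top a_i\|/\sqrt k$, and note that $\|X^\top a_i\|\le\kappa_i\sqrt k$.

*Rounding with mesh $\varpi$* replaces each coordinate $x_j$ by $\tilde x_j=\varpi\lfloor x_j/\varpi+\upsilon_j\rfloor$. The offsets $\upsilon_j$ are independent, uniform in $[0,1)$, and fixed during the call. The floors can be computed by bisection. Rounding has two properties:

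- For fixed $a$ and $x$, Hoeffding's inequality gives $|\langle a,\tilde x-x\rangle|=\tilde O(\varpi\|a\|)$ with high probability.
- When $x$ moves to $x'$, coordinate $j$ of the rounding changes with probability at most $|x_j-x_j'|/\varpi$.

Let $A=\tilde O(1)$ be sufficiently large.

**Algorithm 2. Lazy estimates**

```
Once per stage:
  draw Ω with B rows and independent N(0,1/B) entries;
  store ΩXᵀa_i for every i;

Once per call of Correct(j, Δ):
  put each i in a class h, a power of two with 1+κ_i ≤ h ≤ 8(1+κ_i);

In each iteration t:
  r̃ := r_t rounded with mesh 1/(AG);
  for each class h
    ỹ_h := ΩYγ_t rounded with mesh 1/(Ah√k);
    if t−1 is a multiple of ⌈1/(δΔhA)⌉
      set v̂_i := v_i exactly for all i in class h;
    else
      for i in class h, add to v̂_i the change of
      K(⟨a_i, r̃⟩ + ⟨ΩXᵀa_i, ỹ_h⟩);
```

The last line is carried out through column lists, so that only changed coordinates cause work. To find the classes, we approximate all $\kappa_i$ within a factor $3/2$ by a fresh Johnson–Lindenstrauss sketch with $O(\Lambda)$ rows. This takes time $\tilde O(N)+d\cdot\mathrm{poly}$ and succeeds with high probability.

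**Lemma 6.** Consider a stage run with exact softmax draws, in which Lemma 2 succeeds and every call has $\Delta\le\mathrm{poly}$. The run that uses Algorithm 2 can be coupled to agree with it with high probability. The set-up costs $\tilde O(NB)+d\cdot\mathrm{poly}$. Outside the failure events, the expected cost of a call is

$$\tilde O\big(\Delta(N+nB)\big)+d\cdot\mathrm{poly}.$$

Proof:

First let Algorithm 2 only observe the run with exact draws. The iterates are then independent of the sketches and offsets, and we condition on them.

*Accuracy.* Let $i$ be in class $h$. By (9), since the last exact evaluation of $v_i$, the vector $g$ has moved by at most $4T^{-3/2}/(hA)$. In the same period, $\gamma$ has moved by at most $4T^{-2}/(hA)$ in $\ell_1$. There are three sources of error.

1. The middle term of (10) is ignored. It has changed by at most $4\sqrt k\,T^{-3/2}/A=O(1/A)$, by (1).
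2. The last term of (10) is sketched. For fixed $x,y$, Bernstein's inequality gives $|\langle\Omega x,\Omega y\rangle-\langle x,y\rangle|=\tilde O(\|x\|\|y\|/\sqrt B)$ with high probability. By Lemma 2(b) and the definition of $B$, the error is
$$\tilde O\left(h\sqrt k\cdot\frac{\sqrt k}{T^2hA}\cdot\frac1{\sqrt B}\right)=\tilde O(1/A).$$
3. Two vectors are rounded. This contributes $\tilde O(1/A)$, since $\|a_i\|\le G$ and, with high probability, $\|\Omega X^\top a_i\|=\tilde O(h\sqrt k)$.

The hidden factors do not depend on $A$. For large enough $A$, a union bound gives $|\hat v_i-v_i|\le1/(2\Lambda)$ for all points and all iterations, with high probability.

As long as this holds, rejection sampling has the exact conditional distribution, whatever the sketches and offsets are. The two runs can therefore be coupled to agree until the first inaccurate estimate.

*Sizes of the classes.* Write $Y_l$ for the columns of $Y$. Then

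$$k\kappa_i^2=\|X^\top a_i\|^2+\sum_l\rho_l\langle a_i,XY_l\rangle^2.$$

Lemma 2(a,b) gives $\mathsf E_i[\kappa_i^2/W_i]=\tilde O(1)$. Since $\mathsf E_iW_i=\tilde O(1)$, Cauchy–Schwarz gives $\mathsf E_i\kappa_i=\tilde O(1)$. Writing $h_i$ for the class of $i$, we obtain

$$\sum_ih_i(\nu_i+B)=\tilde O(N+nB).\tag{11}$$

*Cost.* For the set-up, form $X\Omega^\top$ and make $B$ passes over the data. A call then has three costs.

1. Point $i$ is evaluated exactly $\tilde O(\Delta h_i)$ times, each time at cost $\tilde O(\nu_i)$.
2. A change of $\tilde r_j$ costs $\tilde O(\deg_j)$. By (3), (9) and Cauchy–Schwarz, the expected total is
$$\tilde O\left(G\cdot\frac N{\sqrt k}\cdot\Delta T^{-3/2}\right)=\tilde O(\Delta N),$$
because $G^2=\tilde O(1/\epsilon)$ and $kT^3\ge1/\epsilon$.
3. We have $\mathbb E\|\Omega y\|_1\le\sqrt B\|y\|$ for fixed $y$. So the expected number of coordinate changes of $\tilde y_h$ is
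$$\tilde O\left(h\sqrt k\cdot\sqrt B\cdot\sqrt k\,\Delta T^{-2}\right)=\tilde O(\Delta hB).$$
Each change costs $\tilde O(1)$ per point of class $h$.

By (11), these costs sum to $\tilde O(\Delta(N+nB))$. All other work takes $d\cdot\mathrm{poly}$ expected time in each of poly iterations. ∎

**Time complexity**

We now prove Theorem 1. Consider first the run with exact draws. With high probability, Lemma 2 succeeds in all $O(\log(\Lambda/\epsilon))$ stages. By Lemmas 4 and 5, with high probability every step $j$ ends at some $\Delta<2\Delta_j$. Lemmas 3 and 4 then show that every stage produces a centred point. Hence the returned $x$ has $F(x)\le F_*+\epsilon/2$. One more pass computes the radius.

By Lemma 4, the values of $\Delta$ over all calls of a stage sum to $\tilde O(T)$. Each acceptance test costs $O(N)+d\cdot\mathrm{poly}$. By Lemma 6 and (1), the lazy run agrees with the exact run with high probability, and outside the failure events its expected cost is

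$$\tilde O\big(NB+T(N+nB)\big)+d\cdot\mathrm{poly}=\tilde O\left(NT+\frac n{\epsilon^2T^9}+\frac d{\epsilon^{c_0}}\right).$$

Stop the algorithm at ten times this bound. By Markov's inequality, it succeeds with probability at least $2/3$ when $C$ is large. ∎

**Extension for separating hyperplanes**

Let $\|p_i\|\le1$, and suppose that the margin $\gamma_*=\max_{\|x\|=1}\min_i\langle p_i,x\rangle$ exceeds $\rho$, where $0<\rho\le1/2$. Run the algorithm without translation, with $b_i=0$ and $\epsilon=\rho^2$. Then $F_*=-\gamma_*^2$, so the output satisfies

$$2\min_i\langle p_i,x\rangle\ge\|x\|^2+\gamma_*^2-\rho^2\ge2\|x\|\sqrt{\gamma_*^2-\rho^2}.$$

Thus $x\ne0$, and its margin is at least $\gamma_*-\rho$. The time is $\tilde O(N/\rho^{4/11}+n^{1/10}N^{9/10}/\rho^{2/5}+d/\rho^{2c_0})$. This improves the leading term $N/\rho^{2/3}$ of [8], at the price of a larger additive term.

## 6. Conclusion

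A $1+\epsilon$ approximation to the MEB can be found in randomized time $\tilde O(N/\epsilon^{2/11}+n/\epsilon^{4/11}+d\cdot\mathrm{poly}(1/\epsilon))$. The additive term is larger than the $d/\epsilon^2$ stated in [1], and we have not optimized it. For dense or small inputs the methods of Section 2 can be faster. The algorithm has not been implemented.

## Reference

1. Tian Bo: Bouncing Bubble - A fast algorithm for Minimal Enclosing Ball problem.
2. K. Clarkson: Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm (2010).
3. K. Clarkson, E. Hazan and D. Woodruff: Sublinear optimization for machine learning. arXiv:1010.4408.
4. Z. Allen-Zhu, Z. Liao and Y. Yuan: Optimization algorithms for faster computational geometry. arXiv:1412.1001.
5. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford: A whole new ball game. arXiv:2311.10886.
6. Y. Carmon, Y. Jin, A. Sidford and K. Tian: Coordinate methods for matrix games. arXiv:2009.08447.
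7. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford: Stochastic bias-reduced gradient methods. arXiv:2106.09481.
8. I. Karmarkar, L. O'Carroll and A. Sidford: Fast, parallel, query-efficient binary classification. arXiv:2607.04062.
9. A. Cutkosky: Anytime online-to-batch, optimism and acceleration (2019).
10. J. van den Brand, Y. T. Lee, A. Sidford and Z. Song: Solving tall dense linear programs in nearly linear time. arXiv:2002.02304.
11. R. Yuster and U. Zwick: Fast sparse matrix multiplication (2005).
12. U. Ghai, E. Hazan and Y. Singer: Exponentiated gradient meets gradient descent (2020).
13. M. Cohen and R. Peng: $\ell_p$ row sampling by Lewis weights (2015).
14. J. Duchi, E. Hazan and Y. Singer: Adaptive subgradient methods for online learning and stochastic optimization (2011).
15. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213.
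16. M. Zinkevich: Online convex programming and generalized infinitesimal gradient ascent (2003).
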